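# PAC-Causal Learnability: From a Sufficient Bound to Two-Sided Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Jha and Page bound the sample complexity of Probably Approximately Correct Causal (PACC) learning through identification strength, target complexity and nuisance complexity. They leave open whether the last two are necessary. We replace them by one quantity, the witness complexity. It gives a sufficient bound that contains theirs and needs no nuisance estimator. It also gives a lower bound for every model class of finite Rényi radius, and so characterizes learnability of these classes. The two bounds are at most quadratically apart. For classes with bounded likelihood ratios and Hilbert-valued targets, we then determine the sample complexity up to constant factors in sample size and accuracy: at every confidence level, it is that of observing the density in Gaussian white noise. No smoothness, convexity or entropy condition is needed. We apply the results to many instruments and to heterogeneous effects.

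## 1 Introduction

An identified causal effect may still be out of reach of any realistic sample. Wei, Jha and Page (2025) measure this through $n^*(\epsilon,\delta)$, the number of observations needed for accuracy $\epsilon$ and confidence $1-\delta$ throughout a model class. Their main theorem gives

$$
n^*(\epsilon,\delta)\lesssim\max\Big\{\frac{C_{\rm tar}(\epsilon)+\log(1/\delta)}{S_{\mathcal M}(\epsilon)},\ n_{\rm nuis}(\epsilon,\delta)\Big\}.\tag{1}
$$

Here $S_{\mathcal M}$ is a squared Hellinger separation and $C_{\rm tar}$ is a Hellinger entropy. The term $n_{\rm nuis}$ is the cost of estimating the whole nuisance to Hellinger accuracy of order $\sqrt{S_{\mathcal M}}$. Their lower bound accounts only for $\log(1/\delta)/S_{\mathcal M}$, which leaves a question: **in a given causal model class, how much of the target and nuisance structure must a learner pay for?**

Existing answers need special structure. The Hellinger modulus is sharp for affine functionals on convex classes (Donoho and Liu, 1991; Polyanskiy and Wu, 2019), but causal targets are seldom affine. Recent sharp results for partially linear models take a worst case over nuisance classes (Gu et al., 2026; Hu and Simchi-Levi, 2026). We study an arbitrary target on one fixed class.

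We make three contributions. First, we prove a sufficient bound that implies (1), together with a converse that has its own complexity term (Theorem 1). Second, we prove a sufficient bound in terms of a Gaussian experiment, and show that it is tight for every class with bounded likelihood ratios and a Hilbert-valued target (Theorem 2). Third, we derive two-sided bounds for many instruments and for heterogeneous effects, assuming only second moments.

## 2 PAC-Causal Learnability

A model $m\in\mathcal M$ has an observational law $P_m$ on a standard Borel space and a target $\phi(m)$ in a separable metric space $(\Theta,\rho)$. The laws have a common $\sigma$-finite dominating measure, and learners may randomize.

Throughout, $0<\delta\le1/8$ and $L=\log(1/\delta)$. We write $Pf=\int f\,dP$ and $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Constants in $\lesssim$ are universal unless a subscript shows a dependence.

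### 2.1 Sample Complexity

**Definition 1 (Wei et al., 2025).** The sample complexity $n^*(\epsilon,\delta)$ is the least $n\ge1$ for which some learner satisfies $P_m^{\otimes n}\{\rho(\hat\phi,\phi(m))>\epsilon\}\le\delta$ for all $m$. The problem is *PACC learnable* if $n^*$ is always finite.

Two models are *$\epsilon$-separated* if their targets are more than $\epsilon$ apart. The identification strength $S_{\mathcal M}(\epsilon)$ is the infimum of $h^2(P_m,P_{m'})$ over such pairs.

Pairwise Hellinger distances cannot decide learnability, even when all of them are known exactly. Under $P_0$, let $W$ be a fair bit and let $\xi_1,\xi_2,\dots$ be fair signs, all independent and observed. With $b=1/3$ and $c=\sqrt8/3$, define

$$
\sqrt{dP_i/dP_0}=c+b\xi_i,\qquad \sqrt{dP_i'/dP_0}=c+\sqrt2\,bW\xi_i\qquad(i\ge1).
$$

The target records whether the law is $P_0$. In both $\{P_0,P_1,P_2,\dots\}$ and $\{P_0,P_1',P_2',\dots\}$, affinities with $P_0$ equal $c$ and all other affinities equal $c^2$.

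The second class is learnable, because $P_i'(W=1)=5/9$. The first is not. Under $P_0^{\otimes n}$, the likelihood ratios of $P_1^{\otimes n},P_2^{\otimes n},\dots$ are i.i.d. with mean one, so averages of these laws converge to $P_0^{\otimes n}$ in total variation.

### 2.2 From Hellinger Distances to Observable Moments

In the second class, a single moment separates all the relevant pairs. Our complexity measure asks how many moments are needed in general.

**Witness complexity.** For $0<s\le1$, a bounded function $f$ of one observation is an *$s$-witness* for $(m,m')$ if

$$
|P_mf-P_{m'}f|>\sqrt s\,\{\operatorname{sd}_m(f)+\operatorname{sd}_{m'}(f)\}.
$$

**Definition 2.** With $\Pi$ ranging over laws of jointly measurable random functions, set

$$
C_{\rm wit}(\epsilon,s)=\inf_\Pi\ \sup_{(m,m')\ \epsilon\text{-separated}}\ \log\frac1{\Pi\{f\text{ is an $s$-witness for }(m,m')\}}.
$$

An empty supremum is zero.

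Models with nearby targets need no witness, and one witness may serve infinitely many nuisance values. Hence $C_{\rm wit}$ can be finite when the nuisance cannot be estimated at all.

**Model radius.** Define the Rényi radius

$$
D=\inf_R\sup_m\log\int(dP_m/dR)^2\,dR,
$$

where $R$ ranges over dominating probability measures. On a sample space with $K$ points, $D\le\log K$. It is also finite in the case-series, Gaussian instrumental-variable and Gaussian heterogeneous-effect models of Wei et al. (2025), when the design law is fixed.

We call the class *$B$-positive* if some probability measure $R$ satisfies $1/B\le dP_m/dR\le B$ for all $m$.

**Gaussian benchmark.** A *moment system* is a finite or infinite sequence $T=(T_1,T_2,\dots)$ of functions of one observation such that

$$
P_m\langle u,T\rangle^2\le\|u\|^2\quad\text{for all $m$ and all finitely supported }u.
$$

**Definition 3.** Let $t_T^*(\epsilon,\delta)$ be the infimum of precisions $t>0$ at which $\phi(m)$ can be estimated, with accuracy $\epsilon$ and confidence $1-\delta$ for all $m$, from

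$$
\mathbf Y=P_mT+t^{-1/2}\xi,\qquad \xi_1,\xi_2,\dots\text{ i.i.d. }N(0,1).
$$

For a $B$-positive class, define $t^*_{\rm WN}$ in the same way, replacing $P_mT$ by the coefficients of $dP_m/dR$ in an orthonormal basis of $L_2(R)$.

### 2.3 General Two-Sided PACC Bounds

**Theorem 1 (Witness bound).** *Every causal problem satisfies*

$$
n^*(\epsilon,\delta)\lesssim N(\epsilon,\delta):=\inf_{0<s\le1}\Big\{\frac Ls+\frac{C_{\rm wit}(\epsilon,s)}s\Big\}.\tag{2}
$$

*If $0<D<\infty$ and some pair is $4\epsilon$-separated, then*

$$
n^*(\epsilon,\delta)\gtrsim\inf_{0<s\le1}\Big\{\frac1s+\frac{C_{\rm wit}(4\epsilon,s)}D\Big\}.\tag{3}
$$

*If the class is also $B$-positive, then*

$$
n^*(\epsilon,\delta)\gtrsim_B\inf_{0<s\le1}\Big\{\frac Ls+\frac{C_{\rm wit}(4\epsilon,s)}D\Big\}.\tag{4}
$$

Bound (2) requires no nuisance estimator, stability condition or variation independence. It uses domination only to make the learner measurable. The next proposition shows that it contains (1).

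**Proposition 1.** *Suppose $\epsilon$-separated pairs have $h^2\ge S>0$, and every $P_m$ is within Hellinger distance $\sqrt S/12$ of one of $K$ fixed laws. Then $C_{\rm wit}(\epsilon,S/25)\le2\log K$.*

Under the hypotheses of (1), run the nuisance estimator on half the sample. With probability at least $1-\delta/2$, this places the truth in a known subclass to which Proposition 1 applies with $\log K\le C_{\rm tar}(\epsilon)$. Applying (2) to that subclass and the other half gives (1).

**Corollary 1.** *Let $0<D<\infty$.*

1. *The problem is PACC learnable if and only if, for every $\epsilon>0$, some $s>0$ has $C_{\rm wit}(\epsilon,s)<\infty$.*
2. *With $n^*=n^*(\epsilon,\delta)$, we have $N(4\epsilon,\delta)\lesssim n^*(Dn^*+L)$.*
3. *Suppose the class is $B$-positive, $C\ge3$, $0<s_0\le1$, and $n^*(\epsilon,\delta)\le(C+\log(1/\delta))/s_0$ for all $\delta\le1/8$. Then $C_{\rm wit}(4\epsilon,c_Bs_0)\lesssim_B(D/s_0)\,C$ for some $c_B>0$.*

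Part 3 concerns every guarantee of this additive form. When $D\asymp s_0$, witness complexity is the smallest complexity term such a guarantee can have, up to constant factors in all parameters.

The square in part 2 cannot be improved, as Section 3 shows. The following bound has no such gap.

**Theorem 2 (Gaussian bound).** *Let $\Theta$ be a subset of a separable Hilbert space, with the norm metric. For every moment system $T$,*

$$
n^*(36\epsilon,\delta)\lesssim t_T^*(\epsilon,\delta)+L.\tag{5}
$$

*If the class is $B$-positive, then*

$$
n^*(36\epsilon,\delta)\lesssim B\,t^*_{\rm WN}(\epsilon,\delta)+L,
\qquad
t^*_{\rm WN}(36\epsilon,\delta)\lesssim B\,\{n^*(\epsilon,\delta)+L\}.\tag{6}
$$

By (5), whatever can be learned from exactly Gaussian sample moments can be learned from the data, with the same confidence. The moments may be infinitely many, dependent and heavy-tailed.

By (6), nothing more can be learned in a positive class. Its sample complexity is therefore determined, up to constants, by the targets and the pairwise $L_2(R)$ distances between densities. Section 2.1 shows that this statement is false for Hellinger distances.

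**Table 1: Scope of the general bounds.**

| Setting | Sufficient | Necessary | Gap |
|---|---|---|---|
| Finite Rényi radius, any metric | (2) | (3) | Quadratic |
| Positive, any metric | (2) | (4) | $C_{\rm wit}/s$ against $C_{\rm wit}/D$ |
| Positive, Hilbert metric | (6) | (6) | Constants |

## 3 Instrumental Variables with Many Instruments

With many instruments, the first stage matters but need not be estimated accurately. The two theorems together determine its cost.

**Model setup.** We observe instruments $Z\in\mathbb R^k$, a treatment $X$ and an outcome $Y$. The target $\beta\in[-1,1]$ satisfies $\mathbb E[ZY]=\beta\pi$, where $\pi=\mathbb E[ZX]$ and $\|\pi\|\ge\lambda$. We assume that $(ZX,ZY)/\sqrt2$ is a moment system.

Let $\mathcal M_{\rm IV}$ be any dominated class of such laws that includes all those with $Z\in\{\sqrt k\,e_1,\dots,\sqrt k\,e_k\}$ and $X,Y\in\{\pm1\}$. Here $e_j$ is the $j$th unit vector, as in a design with $k$ judges.

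**Theorem 3 (PACC sample complexity with many instruments).** *For $0<\lambda\le1/4$ and $0<\epsilon\le1/3$,*

$$
n^*(\epsilon,\delta)\asymp\frac{\sqrt{kL}}{\lambda^2\epsilon}+\frac L{\lambda^2\epsilon^2}.
$$

The upper bound comes from (5). The lower bound comes from (4) on a positive subclass, so (4) is attained. For fixed $\lambda,\epsilon,\delta$, that subclass has $n^*\asymp\sqrt k$ and $N(4\epsilon,\delta)\gtrsim k$. This shows that the square in Corollary 1 is necessary.

**Relation to classical IV theory.** The threshold $\sqrt k$ is familiar from many-weak-instrument asymptotics (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Theorem 3 gives the finite-sample dependence on all four parameters under a second-moment condition. After rescaling, its upper bound applies to the Gaussian model of Wei et al. (2025) and removes the additive $k$ from their Theorem 3. The lower bound is proved for $\mathcal M_{\rm IV}$, not for that Gaussian submodel.

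## 4 Propensity Scores and Heterogeneous Effects

We next let the target and both nuisances range over arbitrary function classes.

**Model setup.** We observe $(X,A,Y)$ with a fixed covariate law $P_X$ and an unconfounded binary treatment $A$. Let $e$ be the propensity score and let $\mu_0,\mu_1$ be the outcome regressions. The triple $(e,\mu_0,\mu_1)$ lies in an arbitrary set $\mathcal K$ on which $\alpha\le e\le1-\alpha$ and $|\mu_a|\le1/2$.

We allow all outcome laws with $\mathbb E[Y^2\mid X,A]\le1$ that are dominated by a fixed $\sigma$-finite measure with atoms at $\pm1$. The target is any Hilbert-valued function of the triple. Examples are the conditional average treatment effect (CATE) $\tau=\mu_1-\mu_0$ in $L_2(P_X)$, its mean, and the optimal policy value $\mathbb E\max(\mu_0,\mu_1)$.

Let $t^*_{\mathcal K}$ be the precision needed when $e$, $e\mu_1$ and $(1-e)\mu_0$ are observed in independent white noises on $L_2(P_X)$.

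**Theorem 4 (Arbitrary target and nuisance classes).** *For every $\mathcal K$ and every such target,*

$$
n^*(36\epsilon,\delta)\lesssim t^*_{\mathcal K}(\epsilon,\delta)+L,
\qquad
t^*_{\mathcal K}(36\epsilon,\delta)\lesssim\{n^*(\epsilon,\delta)+L\}/\alpha.
$$

**Relation to CATE theory.** Orthogonal learners give sufficient conditions through nuisance estimation rates (Nie and Wager, 2021; Foster and Syrgkanis, 2023). At fixed overlap, Theorem 4 is two-sided for each class, including classes whose nuisances have no consistent estimator.

It also transfers known Gaussian results. From $N(\theta,\sigma^2I_k)$ with $r$-sparse $\theta$ and $1\le r<\sqrt k$, one can estimate $\|\theta\|$ with mean squared error $O(\sigma^2r\log(1+k/r^2))$ (Collier et al., 2017). Suppose $e\equiv1/2$ and $\tau$ is $r$-sparse in any $k$ given orthonormal functions. Then, for $\epsilon\le1$, the target $\|\tau\|_2$ has

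$$
n^*(\epsilon,1/8)\lesssim r\log(1+k/r^2)/\epsilon^2.
$$

The baseline $\mu_0$ needs no structure, and the basis functions need not be independent or bounded.

## 5 Related Work

**Characterizations of learnability.** Bound (1) builds on the testing method of Le Cam (1973) and Birgé (1983). Le Cam and Schwartz (1960) give qualitative topological criteria for consistent estimation; Corollary 1 adds sample-size bounds. Witness complexity is a fractional covering number. Its closest predecessors are the randomized statistical dimension for statistical queries (Feldman, 2017) and the fractional covering number for bandits (Chen et al., 2024). Those quantities cover models by queries or decisions. Ours covers pairs of models by moments, and the converse extracts these moments from an unrestricted learner. Its semigroup argument adapts the proof pattern of Wang's (1997) Harnack inequality.

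**Comparison with Gaussian experiments.** Density estimation is asymptotically equivalent to white noise above smoothness $1/2$ (Nussbaum, 1996), and equivalence fails at that boundary (Brown and Zhang, 1998). Theorem 2 gives up constant factors and general decision problems in exchange for arbitrary classes. For mean estimation, Gaussian confidence under two moments is due to Lugosi and Mendelson (2019).

Lemma 1 is a form of the classical second-quantization contraction between Poisson and Gaussian Fock spaces. It is also related to tensorization of the less-noisy order (Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018). To our knowledge, the decoding step in Lemma 2 and the resulting equivalence of sample complexities are new.

## 6 Conclusion and Discussion

The target and nuisance terms in (1) can be replaced by a quantity that also appears in a lower bound for the same class. For positive classes and Hilbert-valued targets, a Gaussian experiment determines the sample complexity up to constants at every confidence level.

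Some limits remain. Theorem 2 does not give a closed form for the Gaussian complexity. Without positivity or a Hilbert metric, our general characterization is only quadratic, and it gives no lower bound when $D=\infty$ except through subclasses. We make no claim of computational efficiency.

# Supplementary Materials

## A Proof of the General Sufficient Bound

**Proof of (2).** Fix $s$ with $C=C_{\rm wit}(\epsilon,s)<\infty$. Choose $\Pi$ giving mass at least $e^{-C-1}$ to the witnesses of every $\epsilon$-separated pair.

Take an odd number $J$ of sample blocks, each of size $\lceil8/s\rceil$. Let $\hat\mu_f$ be the median of the block means of $f$. Score each candidate model by

$$
w(m)=\Pi\{f:|\hat\mu_f-P_mf|>\sqrt s\operatorname{sd}_m(f)\},
$$

and call $m$ *feasible* if $w(m)<e^{-C-1}/2$.

By the triangle inequality, a witness for $(m,m')$ is counted in $w(m)$ or $w(m')$. Two feasible models therefore cannot be $\epsilon$-separated. The learner returns the target of a feasible model, and is accurate whenever the truth is feasible.

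Under the true model $m$, Chebyshev's inequality bounds the probability of the stated deviation by $1/8$ in each block. Hence $\mathbb Ew(m)\le2^J8^{-J/2}=2^{-J/2}$. By Markov's inequality, the truth is infeasible with probability at most $2e^{C+1}2^{-J/2}$. This is at most $\delta$ for some $J\lesssim C+L$.

Finally, by domination, countably many of the events "$m$ is feasible" have a union that contains each such event up to a null set. Choosing the first of these that occurs makes the learner measurable. ∎

**Proof of Proposition 1.** Choose two of the $K$ laws uniformly at random, with densities $q,q'$, and put $f=(q-q')/(q+q')$, where $0/0=0$.

Fix a separated pair $P,P'$. With probability at least $K^{-2}$, the chosen laws $Q,Q'$ are their respective centres. Then

$$
\Delta:=Qf-Q'f=Qf^2+Q'f^2\ge2h^2(Q,Q')\ge2(5/6)^2S\ge S.
$$

Thus $\|\sqrt p-\sqrt q\|_2\le\sqrt{2S}/12\le\sqrt\Delta/8$. Since $|f|\le1$, we have $\|f\sqrt p\|_2\le9\sqrt\Delta/8$, and

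$$
|Pf-Qf|\le\|\sqrt p-\sqrt q\|_2\,(\|f\sqrt p\|_2+\|f\sqrt q\|_2)\le17\Delta/64.
$$

The same bounds hold for $P',Q'$. So $Pf-P'f\ge15\Delta/32$, while the two standard deviations sum to at most $9\sqrt\Delta/4$. The ratio is at least $5\sqrt\Delta/24>\sqrt{S/25}$. ∎

## B Proof of the General Lower Bounds

We turn a learner into a random function of one observation. The function records how a smoothed version of the learner responds to one extra data point.

For a bounded function $H$ of a finite point configuration $\omega$, write $\nabla_oH(\omega)=H(\omega+\delta_o)-H(\omega)$. We use two standard identities for a Poisson process with finite intensity $\Lambda$ (Last and Penrose, 2017, Chapters 18–19):

$$
\mathbb EH^2=\sum_{j\ge0}\frac1{j!}\|\mathbb E\nabla^jH\|^2_{L_2(\Lambda^{\otimes j})},
\qquad
\frac d{dz}\mathbb E_{\Lambda+z\Lambda'}H=\int\mathbb E_{\Lambda+z\Lambda'}\nabla_oH\ \Lambda'(do).\tag{7}
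$$

The second holds for a finite signed measure $\Lambda'$, on any interval where $\Lambda+z\Lambda'\ge0$.

We prove (3) and (4) together. In the proof of (4), called the *positive case*, constants may depend on $B$.

**Step 1: preliminaries.** Assume $n_0=n^*(\epsilon,\delta)<\infty$. Choose $R$ with $\int(dP_m/dR)^2dR\le e^{2D}$ for all $m$. By convexity, mixtures of the $P_m$ satisfy the same bound.

Fix a $4\epsilon$-separated pair with laws $P=P_m$ and $Q=P_{m'}$, and put $\Delta=4h^2(P,Q)$. Since $2h^2(P,R)\le\mathrm{KL}(P\|R)\le2D$, and likewise for $Q$,

$$
\Delta\le\min(4,16D).
$$

Le Cam's two-point inequality gives $(1-h^2(P,Q))^{2n_0}\le4\delta$, so $n_0\Delta\ge1$. In the positive case $1-h^2(P,Q)\ge1/B$, and the same inequality gives $L\lesssim_Bn_0\Delta$.

Set $n=24n_0$ in general and $n=24(n_0+L)$ in the positive case. In both cases $n\lesssim n_0$. Run the learner on $n_0$ points of a sample of Poisson$(n)$ size, with a default answer if there are too few. Its failure probability is at most $\delta+e^{-n/8}$. This is at most $1/4$ in general and at most $2\delta$ in the positive case.

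**Step 2: a smoothed test.** Let $a\in\Theta$ satisfy $\rho(a,\phi(m))\le\epsilon$. Let $F(\omega)\in[0,1]$ be the probability that the learner's output on $\omega$ is more than $2\epsilon$ from $a$. Both $\mathbb E_{nP}F$ and $\mathbb E_{nQ}(1-F)$ are at most the failure probability.

For $t\ge n$, let $G_t(\omega)$ be the mean of $F$ after each point of $\omega$ is retained independently with probability $n/t$. Define

$$
f(o)=\nabla_oG_t(\omega),\qquad M=\frac{(Qf-Pf)^2}{Pf^2+Qf^2},
$$

with $0/0=0$. Cauchy–Schwarz gives $M\le\int(p-q)^2/(p+q)\le\Delta$. If $M>2s$, then $f$ is an $s$-witness for the pair.

Let $P_z=(1-z)P+zQ$, and draw $\omega$ with intensity $tP_z$. Then $\mathbb E\nabla^jG_t=(n/t)^j\,\mathbb E_{nP_z}\nabla^jF$. Let $v_j$ be the $j$th term of the expansion (7) of $\mathbb E_{nP_z}F^2$. Applying (7) to $G_t$ and to $\nabla_oG_t$ gives

$$
V(z,t):=\mathbb EG_t^2=\sum_{j\ge0}(n/t)^jv_j,
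\qquad
t\,\mathbb E[P_zf^2]=\sum_{j\ge1}j(n/t)^jv_j=-t\,\partial_tV.\tag{8}
$$

The function $V$ is continuously differentiable. Indeed, conditional on $|\omega|=K$, the mean of $G_t^2$ is a polynomial in $z$ and $n/t$ with derivatives $O(K)$.

**Step 3: a witness in the general case.** Take $t=2n$. By (8), $t\,\mathbb E[P_zf^2]\le\operatorname{Var}(F)/2\le1/8$. The derivative formula in (7) and Cauchy–Schwarz give

$$
\frac12\le\int_0^1t\,\mathbb E_z(Qf-Pf)\,dz
\le\int_0^1\sqrt{\frac{t\,\mathbb E_zM}{8\min(z,1-z)}}\,dz
\le\sup_z\sqrt{2n\,\mathbb E_zM}.
$$

Some $z$ therefore has $\mathbb E_zM\ge1/(10n)$. Put $s=1/(40n)$. Since $M\le\Delta$,

$$
\gamma:=\Pr(M>2s)\ge\frac1{20n\Delta}.\tag{9}
$$

**Step 4: a witness in the positive case.** Put $\kappa=B^2$, $t(z)=n(1+\kappa z)^4$ and $\bar t=t(1)$. The density of $P_z$ is at least $q/\kappa$ and at least $zq$. Hence $p_z\ge q(1+\kappa z)/(2\kappa)$, which means $t'p_z\ge2tq$.

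Write $v(z)=V(z,t(z))$. Since $\nabla_o(G_t^2)=2G_tf(o)+f(o)^2$, equations (7) and (8) give

$$
v'=t\,\mathbb E[2G_t(Qf-Pf)+Qf^2-Pf^2]-t'\,\mathbb E[P_zf^2].
$$

Now use $2G_t|Qf-Pf|\le G_t^2M+Pf^2+Qf^2$ and $t'p_z\ge2tq$. For any $s>0$,

$$
v'\le t\,\mathbb E[G_t^2M]\le\bar t\,\{2sv+\Delta\Pr\nolimits_z(M>2s)\}.
$$

Choose $s=L/(6\bar t)\le1$ and put $\gamma=\int_0^1\Pr_z(M>2s)\,dz$. We have $v(0)\le2\delta$ and $v(1)\ge(1-2\delta)^2\ge9/16$. Gronwall's inequality gives

$$
9/16\le e^{L/3}(2\delta+\bar t\Delta\gamma).
$$

Since $2\delta^{2/3}\le1/2$,

$$
\gamma\ge\frac{e^{-L/3}}{16\,\bar t\Delta}.\tag{10}
$$

**Step 5: one law for all pairs.** By Step 1, both (9) and (10) give $\log(1/\gamma)\lesssim n\Delta\lesssim n\min(1,D)$. Define $\Pi$ by the following independent choices.

1. Obtain $a$ by running the original learner on $n_0$ draws from $R$.
2. Take $t=2n$ in general, and $t=t(z)$ with uniform $z$ in the positive case.
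3. Draw $\omega$ with intensity $tR$, and return $f=\nabla_\cdot G_t(\omega)$.

Neither $\Pi$ nor $s$ depends on the pair.

By Cauchy–Schwarz, $\rho(a,\phi(m))\le\epsilon$ has probability at least $(7/8)^2e^{-2Dn_0}$. Fix such an $a$. Since $\Pr(|\omega|>K)\le e^{2t-K}$, some $K\lesssim n$ makes this tail at most $\gamma/2$.

On $\{|\omega|\le K\}$, the likelihood ratio of intensity $tP_z$ to intensity $tR$ has second moment at most $e^{2DK}$. A second use of Cauchy–Schwarz gives

$$
\Pi\{f\text{ is an $s$-witness for }(m,m')\}\ge(7/8)^2(\gamma/2)^2e^{-2D(n_0+K)}.
$$

Because $nD\gtrsim1$, this proves $C_{\rm wit}(4\epsilon,s)\lesssim n_0D$. Also $1/s\lesssim n_0$ in general and $L/s\lesssim_Bn_0$ in the positive case. This proves (3) and (4). ∎

**Proof of Corollary 1.** If no pair is $4\epsilon$-separated, then $C_{\rm wit}(4\epsilon,\cdot)=0$ and the claims at that scale are immediate. Otherwise, when $n^*<\infty$, (3) gives an $s$ with $1/s\lesssim n^*$ and $C_{\rm wit}(4\epsilon,s)\lesssim Dn^*$. With (2), this proves parts 1 and 2.

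For part 3, apply (4) with $L=C$. It gives $s\gtrsim_Bs_0$ with $C_{\rm wit}(4\epsilon,s)\lesssim_BDC/s_0$. Finally, $C_{\rm wit}$ is nondecreasing in $s$. ∎

## C Proof of the Gaussian Bound

It suffices to build a learner for a countable subclass. Choose one on which $(P_m,P_mT,\phi(m))$ is dense for total variation, $\ell_2$ and $\rho$. A guarantee there passes to the whole class by taking limits. We therefore assume that $\mathcal M$ is countable.

Let $\mathsf E$ and $\mathsf E'$ be experiments indexed by $\mathcal M$. A *transfer* from $\mathsf E$ to $\mathsf E'$ is a linear map $\mathcal T$ from bounded statistics of $\mathsf E$ to statistics of $\mathsf E'$ such that

$$
\mathcal T1=1,\qquad \mathbb E_m'(\mathcal Tg)^2\le\mathbb E_mg^2\quad\text{for all }m,g.
$$

A transfer need not preserve positivity, so it does not simulate one experiment from the other. We first construct transfers and then show that they still carry PACC guarantees.

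### C.1 Two lemmas

**Lemma 1.** *For a moment system $T$, there is a transfer from the Gaussian experiment at precision $t$ to a sample of Poisson$(t)$ size.*

*If the class is $B$-positive and $T_i=b_i/\sqrt B$ for an orthonormal basis $(b_i)$ of $L_2(R)$, then $T$ is a moment system. In that case there is also a transfer from a sample of Poisson$(t)$ size to the Gaussian experiment at precision $B^2t$.*

*Proof.* Write $\theta_m=P_mT$, and let the Gaussian precision be $t'$. For finitely supported $u$, define

$$
A_u=\prod_{o\in\omega}\Big(1+\frac{\langle u,T(o)\rangle}t\Big),
\qquad
H_u=\exp\Big(\langle u,\mathbf Y\rangle-\frac{\|u\|^2}{2t'}\Big).
$$

The Poisson and Gaussian generating functions give

$$
\begin{aligned}
\mathbb E_mA_uA_v&=\exp\{\langle u+v,\theta_m\rangle+P_m[\langle u,T\rangle\langle v,T\rangle]/t\},\\
\mathbb E_mH_uH_v&=\exp\{\langle u+v,\theta_m\rangle+\langle u,v\rangle/t'\}.
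\end{aligned}\tag{11}
$$

By the Schur product theorem, entrywise exponentiation preserves the order $0\preceq K\preceq K'$ between matrices. With $t'=t$, the moment condition therefore gives

$$
\mathbb E_m\Big(\sum_ic_iA_{u_i}\Big)^2\le\mathbb E_m\Big(\sum_ic_iH_{u_i}\Big)^2
$$

for every $m$ and every finite linear combination.

Mix the models with strictly positive weights. The $H_u$ span a dense subspace of $L_2$ of the Gaussian mixture, by uniqueness of finite-dimensional Laplace transforms. So $H_u\mapsto A_u$ extends to a contraction between the two mixture $L_2$ spaces. Convergence under the mixture implies convergence under each $m$, so the inequality for each $m$ survives. Taking $u=0$ gives $\mathcal T1=1$.

In the positive case,

$$
\|u\|^2/B^2\le P_m\langle u,T\rangle^2\le\|u\|^2.
$$

Thus $T$ is a moment system, and $t'=B^2t$ reverses the comparison in (11). It remains to check that the $A_u$ have dense span.

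By the calculation in (11) and the bound $dP_m/dR\le B$, the map $g\mapsto\prod_{o\in\omega}(1+g(o))$ is continuous from $L_2(R)$ to $L_2$ of the Poisson mixture. The closed span therefore contains these products for all measurable $-1\le g\le0$. Generating functionals determine finite signed measures on configurations, so only zero is orthogonal to this span. Hence $A_u\mapsto H_u$ extends as before. ∎

**Lemma 2.** *Suppose there is a transfer from $\mathsf E$ to $\mathsf E'$, and let $r\ge1$ be an integer. If a Hilbert-valued target is learnable in $\mathsf E$ with accuracy $\epsilon$ and failure probability $\delta_0=9^{-4r}$, then it is learnable in $\mathsf E'$ with accuracy $12\epsilon$ and failure probability $12\cdot9^{-r}$.*

*Proof.* Rescale so that $\epsilon=1/4$, and let $\hat\phi$ be the learner in $\mathsf E$. If it is randomized, we average over its seed before applying $\mathcal T$. This can only reduce second moments.

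Extend $\mathcal T$ coordinatewise to bounded statistics with values in a separable Hilbert space. Then $\mathbb E'_m\|\mathcal Tg\|^2\le\mathbb E_m\|g\|^2$, and $\mathcal T\langle g,v\rangle=\langle\mathcal Tg,v\rangle$ almost surely for each fixed $v$.

Consider the polynomial

$$
\psi(x)=\Pr\{\operatorname{Bin}(2r-1,x)\ge r\}=\sum_{j=r}^{2r-1}c_jx^j.
$$

Expanding the binomial terms gives $\sum_j|c_j|\le9^r$. A union bound gives $0\le1-\psi(x)\le4^r(1-x)^r$ on $[0,1]$.

For each $b$ in the countable set $\phi(\mathcal M)$, compute

$$
Z_b=\mathcal T\big[\psi(e^{-\|\hat\phi-b\|^2})\big].
$$

Return the first $b$ with $Z_b>1/2$, or a default if there is none. For the analysis, fix the true model, translate so that its target is $0$, and let $\mathcal G=\{\|\hat\phi\|\le1/4\}$.

*The true target is accepted.* On $\mathcal G$, we have $1-\psi(e^{-\|\hat\phi\|^2})\le4^{-r}$. Hence $\mathbb E'(1-Z_0)^2\le16^{-r}+\delta_0$, and

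$$
\Pr(Z_0\le1/2)\le8\cdot16^{-r}.
$$

*All distant targets are rejected together.* Gaussian kernels are positive definite. So there are continuous maps $\Psi_c$ into the unit sphere of a separable Hilbert space with $\langle\Psi_c(a),\Psi_c(b)\rangle=e^{-c\|a-b\|^2}$. Define

$$
U_j=\mathcal T\big[1_{\mathcal G}\,e^{j\|\hat\phi\|^2}\Psi_{j/2}(2\hat\phi)\big],
\qquad
V_j=\mathcal T\big[1_{\mathcal G^c}\Psi_j(\hat\phi)\big].
$$

Then $\mathbb E'\|U_j\|\le e^{j/16}$ and $\mathbb E'\|V_j\|\le\sqrt{\delta_0}$. On $\mathcal G$ we use the identity

$$
-\|a-b\|^2=\|a\|^2-\tfrac12\|b\|^2-\tfrac12\|2a-b\|^2.
$$

It shows that almost surely, for all the countably many $b$,

$$
\big|\mathcal T[e^{-j\|\hat\phi-b\|^2}]\big|\le e^{-j\|b\|^2/2}\|U_j\|+\|V_j\|.
$$

Since $e^{-9/2+1/16}<1/81$,

$$
\mathbb E'\sup_{\|b\|>3}|Z_b|\le9^r(81^{-r}+\sqrt{\delta_0})=2\cdot9^{-r}.
$$

Some $b$ with $\|b\|>3$ is therefore accepted with probability at most $4\cdot9^{-r}$. Outside the two exceptional events, the output is within $3=12\epsilon$ of the truth. ∎

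### C.2 Proof of Theorem 2

Take $r=\lceil L\rceil+1$, so that $12\cdot9^{-r}\le\delta/2$.

We first boost confidence. Run an $(\epsilon,\delta)$ learner $J$ times independently, and return an output that is within $2\epsilon$ of more than half the outputs. The result is $3\epsilon$-accurate except with probability $(4\delta)^{J/2}\le\delta^{J/6}$. A universal $J$ makes this at most $9^{-4r}/2$. By sufficiency, $J$ Gaussian observations at precision $t$ can be generated from one at precision $Jt$.

For (5), start at precision $t=t_T^*(\epsilon,\delta)+1$ and boost. Lemmas 1 and 2 give accuracy $36\epsilon$ and failure probability $\delta/2$ from a sample of Poisson$(Jt)$ size. That size exceeds $2Jt+L+1$ with probability at most $\delta/2$, which proves (5).

For (6), take $T_i=b_i/\sqrt B$, so that $t_T^*=Bt^*_{\rm WN}$. The first inequality is (5).

For the second, boost a learner that uses $n^*(\epsilon,\delta)$ observations. Poissonizing at some intensity $t\lesssim n^*(\epsilon,\delta)+L$ keeps its failure probability at most $9^{-4r}$. The reverse transfer and Lemma 2 give $t_T^*(36\epsilon,\delta)\le B^2t$, and hence $t^*_{\rm WN}(36\epsilon,\delta)\le Bt$. ∎

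## D Proof for Instrumental Variables

**Upper bound.** From the Gaussian experiment for $(ZX,ZY)/\sqrt2$ at precision $t$, generate independent vectors

$$
U_1,U_2\sim N(\pi,\sigma^2I_k),\qquad U_3\sim N(\beta\pi,\sigma^2I_k),\qquad\sigma^2=4/t.
$$

Apply Gaussian tail bounds and Bernstein's inequality for products of independent Gaussians. With probability at least $1-\delta$,

$$
\big|\langle U_1,U_2\rangle-\|\pi\|^2\big|+\big|\langle U_1,U_3\rangle-\beta\|\pi\|^2\big|
\lesssim\sigma\|\pi\|\sqrt L+\sigma^2(\sqrt{kL}+L).
$$

Since $\|\pi\|\ge\lambda$ and $|\beta|\le1$, the ratio $\langle U_1,U_3\rangle/\langle U_1,U_2\rangle$ is $\epsilon/36$-accurate once $t$ is a large multiple of the claimed rate. Now apply (5).

**Lower bound.** Under $R$, let $(I,X,Y)$ be uniform on $\{1,\dots,k\}\times\{\pm1\}^2$, and put $Z=\sqrt k\,e_I$. For $\zeta\in\{\pm1\}^k$, consider the densities

$$
p_{\zeta,\pm}=1+\lambda\zeta_I(X\pm3\epsilon Y).
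$$

These models have $\pi=\lambda\zeta/\sqrt k$ and $\beta=\pm3\epsilon$. They form a $2$-positive subclass of $\mathcal M_{\rm IV}$ with $D\le2\lambda^2$.

Fix $f$, and let $f_j$ be its coefficients along the centred orthonormal functions $Z_jY$ in $L_2(R)$. Then

$$
P_{\zeta,+}f-P_{\zeta,-}f=\frac{6\epsilon\lambda}{\sqrt k}\sum_j\zeta_jf_j.
$$

Since the densities are at least $1/2$, the two standard deviations sum to at least $\operatorname{sd}_R(f)\ge(\sum_jf_j^2)^{1/2}$.

By Cauchy–Schwarz, these pairs have no $s$-witness when $s\ge36\epsilon^2\lambda^2$. For any $s$, Hoeffding's inequality shows that $f$ is an $s$-witness for at most a fraction $2\exp\{-ks/(72\epsilon^2\lambda^2)\}$ of the vectors $\zeta$. Averaging over $\Pi$ gives

$$
C_{\rm wit}(4\epsilon,s)\ge\frac{ks}{72\epsilon^2\lambda^2}-\log2.\tag{12}
$$

In (4), only $s<36\epsilon^2\lambda^2$ can contribute, so $L/s\gtrsim L/(\lambda^2\epsilon^2)$. To obtain the other term, consider two cases.

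- If $ks\le144\epsilon^2\lambda^2$, then $L/s\gtrsim kL/(\lambda^2\epsilon^2)\ge\sqrt{kL}/(\lambda^2\epsilon)$.
- Otherwise (12) gives $C_{\rm wit}(4\epsilon,s)/D\gtrsim ks/(\epsilon^2\lambda^4)$. Adding $L/s$ and using the arithmetic–geometric mean inequality gives a constant multiple of $\sqrt{kL}/(\lambda^2\epsilon)$.

This proves Theorem 3. Since $L\ge\log2$, (12) also gives $N(4\epsilon,\delta)\ge k/(72\epsilon^2\lambda^2)$, as claimed in Section 3. ∎

## E Proof for Heterogeneous Effects

Let $(b_i)$ be an orthonormal basis of $L_2(P_X)$. Let $T$ consist of the functions

$$
b_i(X)A/\sqrt2,\qquad b_i(X)AY/\sqrt2,\qquad b_i(X)(1-A)Y/\sqrt2.
$$

For $u,v,w\in L_2(P_X)$, the conditional second-moment bound gives

$$
\mathbb E\{uA+vAY+w(1-A)Y\}^2\le2(\|u\|^2+\|v\|^2+\|w\|^2).
$$

So $T$ is a moment system. Its means are the coefficients of $e$, $e\mu_1$ and $(1-e)\mu_0$, divided by $\sqrt2$. The first inequality of Theorem 4 follows from (5).

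For the second, restrict to $Y\in\{\pm1\}$. Every triple in $\mathcal K$ occurs in this subclass. Let $R$ be $P_X$ times the uniform law on $\{0,1\}\times\{\pm1\}$. The density is $2e(1+Y\mu_1)$ when $A=1$ and $2(1-e)(1+Y\mu_0)$ when $A=0$. It lies in $[\alpha,3]$, so the subclass is $(3/\alpha)$-positive.

If the three functions $e$, $e\mu_1$ and $(1-e)\mu_0$ change by $u$, $v$ and $w$, the change in density has squared $L_2(R)$ norm

$$
4\|u\|^2+2\|v\|^2+2\|w\|^2.
$$

Observing the density at precision $t$ is therefore equivalent to observing the three functions at precisions $4t$, $2t$ and $2t$. Hence $t^*_{\mathcal K}\le4t^*_{\rm WN}$. Applying (6) to the subclass completes the proof. ∎
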